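\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Diffusion LMS with Projection Memory for Multitask Problems with Local Inequality and Convex Constraints}
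\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of LMS filters, driven by independent data, whose tasks are tied by local convex constraints. We ask whether one local exchange per sample is enough to match a fusion center that projects exactly onto all constraints. The strategy we analyze is multitask diffusion with a Dykstra-type memory of the projection residuals. Our main result concerns linear inequalities with bounded integer coefficients and arbitrary real right-hand sides, on networks of bounded degree. For a small step-size $\mu$, the long-run average squared distance to the centralized estimate is $O(\mu/\log(1/\mu))$ per agent, whereas the non-cooperative error is of order $\mu$. The bound involves no network size, spectral gap, Slater margin or Hoffman constant, and its order is sharp for this strategy. For a fixed network with arbitrary closed convex constraints that the true tasks satisfy, the same quantity is $O(\mu^{3/2})$, with no constraint qualification. In contrast, when the true tasks are feasible and the constraints are regular, projection strategies without memory can do no better, to first order in excess mean-square error, than constrained LMS on the affine hull of the feasible set.
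\end{abstract}

\section{Introduction}

In a multitask network each agent estimates its own parameter vector, and cooperation is useful because these vectors are related. Nassif, Richard, Ferrari and Sayed~\cite{source} model the relations by local linear equalities. Their diffusion strategy takes an LMS step, projects onto each local constraint separately, and averages the results. They derive its learning curves and observe that it performs almost as well as centralized constrained LMS. For a fixed network and subspace constraints, centralized performance at small step-sizes was later established in~\cite{subspace}.

It is suggested in~\cite{source} that the technique also applies to other convex constraints, and this is left for future work. The tasks are then required to lie in
\begin{equation}\label{eq:Omega}
\Omega\triangleq\big\{w:\ \col\{w_\ell\}_{\ell\in\cI_p}\in\Omega_p,\ p=1,\ldots,P\big\},
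\end{equation}
where $\cI_p$ is a group of agents and $\Omega_p$ is closed and convex. Link capacities, orderings, and bounds on the differences between neighboring tasks are of this form. Penalty-based diffusion strategies for such problems reach an $O(\mu)$ mean-square neighborhood of a penalized solution~\cite{penalty,coupled}. However, non-cooperative LMS also has error $O(\mu)$. Such bounds therefore do not say how much of the benefit of the constraints the network collects.

\textbf{Assumption.} As in~\cite{source}, the agents of each group $\cI_p$ are mutual neighbors and know $\Omega_p$. The set $\Omega$ is nonempty.

To see what is at stake, take $N$ identical scalar agents on a line, known to satisfy $w_1\le\cdots\le w_N$, and let the true tasks be equal. For small $\mu$, a fusion center that projects the LMS estimates onto $\Omega$ divides the error by about $N/\log N$. We shall see that the direct extension of~\cite{source} gains nothing here to first order. We shall also see that the whole gain is recovered, with the same messages per iteration, once each projection remembers its last residual.

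Our results, under the data model of Assumption~\ref{as:data}, are as follows.
\begin{enumerate}
\item For linear inequalities with bounded integer coefficients on networks of bounded degree, the strategy with memory tracks the centralized estimate within $O(\mu/\log(1/\mu))$ per agent in steady state (Theorem~\ref{th:main}). Neither the constant nor the admissible step-sizes depend on the size or conditioning of the system. The same holds with high probability for independent bounded real coefficients with bounded densities.
\item For any fixed closed convex constraints satisfied by the true tasks, it attains the centralized first-order mean-square deviation (MSD), with no constraint qualification (Theorem~\ref{th:convex}).
\item For feasible true tasks and regular constraints, projection strategies without memory do no better to first order than constrained LMS on the affine hull of $\Omega$ (Theorem~\ref{th:primal}).
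\end{enumerate}
Steady state means the long-run time average. The time needed to reach it does depend on the network (Section~\ref{sec:far}).

The memory term is not new. For a constant input, our recursion is the parallel form of Dykstra's algorithm~\cite{dykstra,gaffke}. Shah and Borkar~\cite{shah} combine distributed projections with stochastic approximation on separate time scales. Here the step-size is constant and one projection step is taken per sample. Dual variables can harm stability in this regime~\cite{primaldual}, which is why~\cite{source} avoids them. We keep them outside the LMS loop, so the problem does not arise.

The first result is the main contribution. The usual way to convert small constraint violations into a small distance to $\Omega$ is Hoffman's bound~\cite{hoffman}, whose constant can be exponential in $N$. Other tools require a bounded condition number~\cite{brown} or a restricted isometry property~\cite{abdalla}. We use instead a rounding lemma for random points whose \emph{mean} is exactly feasible (Lemma~\ref{lem:round}). It draws on three known ideas: localization of log-concave measures~\cite{ls,fg}, freezing of tight constraints as in discrepancy theory~\cite{lm}, and L\"uck's observation that a bounded integer matrix has few small nonzero singular values~\cite{luck}. The last idea concerns one fixed matrix. With inequalities, the active rows depend on the data, and repairing some violations creates others. The lemma controls this cascade.

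\textbf{Notation.} The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\proj_\Omega$ the projection onto $\Omega$. The operators $\col\{\cdot\}$ and $\diag\{\cdot\}$ build block columns and block diagonal matrices. Vector inequalities and the positive and negative parts $(\cdot)_\pm$ are entrywise. For a random vector, $\Var(X)\triangleq\E\|X-\E X\|^2$. The quadratic Wasserstein distance is $\mathsf W_2$.

\section{Problem Formulation and Centralized Solution}

\subsection{Problem formulation and assumptions}

Agent $k=1,\ldots,N$ observes at time $i$
\begin{equation}
d_k(i)=x_k^\top(i)w_k^o+z_k(i),\qquad w_k^o\in\R^{M_k}.
\end{equation}
Let $w^o=\col\{w_k^o\}\in\R^M$, $R_k=\E\,x_k(i)x_k^\top(i)$, $\cR=\diag\{R_k\}$ and $\sigma_k^2=\E z_k^2(i)$. Let $j\ge1$ be the largest number of groups $\cI_p$ containing the same agent. By adding void constraints on single agents, we arrange that every agent belongs to exactly $j$ groups.

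\begin{assumption}\label{as:data}
The pairs $(x_k(i),z_k(i))$ are independent over $k$ and $i$, and identically distributed over $i$. The noise is zero-mean and independent of the regressor. For some $B\ge2$ and all $k$,
\[
j\le B,\quad M_k\le B,\quad R_k\succeq I/B,\quad\sigma_k^2\ge1/B,\quad
\E e^{\|x_k(i)\|/B}\le2,\quad\E e^{|z_k(i)|/B}\le2 .
\]
\end{assumption}

This assumption is in force throughout. The positive constants $c$, $C$ and $\mu_0$ depend only on $B$, and $0<\mu\le\mu_0$. Constants written $C_\Omega$ may depend on the whole problem, but not on $\mu$.

\subsection{Centralized solution}

Starting from a deterministic $y(0)$, the non-cooperative LMS filters are
\begin{equation}\label{eq:lms}
y(i)=y(i-1)+\mu\,g_i(y(i-1)),\qquad
g_i(v)\triangleq\col\big\{x_k(i)[d_k(i)-x_k^\top(i)v_k]\big\}.
\end{equation}
The following standard facts are proved in Appendix~\ref{app:lms}. Let $\Lambda\triangleq\diag\{\sigma_kI_{M_k}/\sqrt2\}$.

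\begin{lemma}\label{lem:lms}
The law of $y(i)$ converges in $\mathsf W_2$ to that of a vector $Y$ with $\E Y=w^o$, $\Var(Y)\le C\mu N$ and $\E\|Y-w^o\|^4\le C\mu^2N^2$. One can couple $Y$ with a standard Gaussian vector $G$ so that
\begin{equation}\label{eq:clt}
\E\|Y-w^o-\sqrt\mu\,\Lambda G\|^2\le C\mu^{3/2}N .
\end{equation}
\end{lemma}

Our benchmark is a fusion center that solves the whole constrained problem at every instant:
\begin{equation}\label{eq:cent}
u(i)\triangleq\proj_\Omega(y(i)).
\end{equation}
For equal noise variances, this is the constrained maximum likelihood estimate in the limiting Gaussian model of~\eqref{eq:clt}. If $w^o\notin\Omega$, it estimates $\proj_\Omega(w^o)$. That point is the constrained minimizer $w^\star$ of~\cite{source} when $\cR$ is a multiple of the identity.

If $w^o\in\Omega$, the sets $(\Omega-w^o)/\sqrt\mu$ increase, as $\mu\downarrow0$, to a dense subset of the tangent cone $\cK$ of $\Omega$ at $w^o$. For a fixed problem, \eqref{eq:clt} and dominated convergence give the familiar low-noise formula (cf.~\cite{oymak})
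\begin{equation}\label{eq:centmsd}
\lim_{i\to\infty}\E\|u(i)-w^o\|^2=\mu\,\E\|\proj_\cK(\Lambda G)\|^2+o(\mu).
\end{equation}
When $\sigma_k=\sigma$ for all $k$, the leading term is $\mu\sigma^2/2$ times the statistical dimension of $\cK$~\cite{almt}. Without cooperation it is $\mu\sigma^2M/2$.

\section{Problem Reformulation and Distributed Solution}

\subsection{Problem reformulation}

Following~\cite{source}, we give each agent one virtual copy per constraint. Let $S_pw=\col\{w_\ell\}_{\ell\in\cI_p}$, $S=\col\{S_p\}$ and $\Omega_e=\Omega_1\times\cdots\times\Omega_P$. Then
\[
S^\top S=jI,\qquad\Omega=\{w:Sw\in\Omega_e\}.
\]
With convex sets in place of affine ones, and with the factor $1/j$ absorbed into the step-size, the strategy of~\cite{source} reads
\begin{equation}\label{eq:primal}
w(i)=\tfrac1jS^\top\proj_{\Omega_e}\big(S[w(i-1)+\mu\,g_i(w(i-1))]\big).
\end{equation}

\subsection{Distributed solution}

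We let each agent run its own filter~\eqref{eq:lms}, and we attach a memory vector $\nu_p$ to each constraint. Starting from $w(0)=y(0)$ and $\nu_p(0)=0$, the network computes
\begin{subequations}\label{eq:alg}
\begin{align}
\psi_k(i)&=w_k(i-1)+y_k(i)-y_k(i-1),\\
\phi_p(i)&=\proj_{\Omega_p}\big(S_p\psi(i)+\nu_p(i-1)\big),\\
\nu_p(i)&=S_p\psi(i)+\nu_p(i-1)-\phi_p(i),\\
w_k(i)&=\frac1j\sum_{p:\,k\in\cI_p}[\phi_p(i)]_k .
\end{align}
\end{subequations}
Every agent of $\cI_p$ can maintain its own copy of $\nu_p$. Hence agent $k$ transmits only $\psi_k(i)$, once per sample. We measure the steady-state distance to the fusion center by
\begin{equation}\label{eq:err}
\cE\triangleq\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E\|w(i)-u(i)\|^2 .
\end{equation}

\section{Performance Analysis Relative to the Centralized Solution}

In this section $w^o$ is arbitrary and need not belong to $\Omega$.

\subsection{Network energy relation}

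Stack the vectors $\phi_p$ and $\nu_p$ into $\phi$ and $\nu$. The disagreement between the copies is $r(i)\triangleq\phi(i)-Sw(i)$, and it satisfies $S^\top r(i)=0$. From~\eqref{eq:alg},
\begin{equation}\label{eq:nu}
\nu(i)-\nu(i-1)=S[\psi(i)-w(i)]-r(i),\qquad
\nu(i)=S[y(i)-w(i)]-\sum_{l=1}^ir(l).
\end{equation}
Moreover, $\nu(i)$ is an outward normal to $\Omega_e$ at $\phi(i)$.

\begin{lemma}\label{lem:energy}
For every input sequence $y(i)$ and all $v(1),\ldots,v(n)\in\Omega$,
\begin{equation}\label{eq:energy}
\sum_{i=1}^n\Big(\|w(i)-v(i)\|^2+\|y(i)-w(i)\|^2+\tfrac1j\|r(i)\|^2\Big)
+\frac1j\Big\|\sum_{i=1}^nr(i)\Big\|^2\le\sum_{i=1}^n\|y(i)-v(i)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By normality and~\eqref{eq:nu},
\[
0\le\ip{\nu(i)}{\phi(i)-Sv(i)}=j\ip{y(i)-w(i)}{w(i)-v(i)}-\sum_{l\le i}\ip{r(l)}{r(i)}.
\]
Sum over $i$, use $2\sum_{l\le i\le n}\ip{r(l)}{r(i)}=\|\sum_ir(i)\|^2+\sum_i\|r(i)\|^2$, and expand $\|y(i)-v(i)\|^2$.
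\end{proof}

In particular, let the true tasks drift arbitrarily inside $\Omega$. On every sample path and every horizon, the cumulative squared error of~\eqref{eq:alg} is then at most that of non-cooperative LMS.

\subsection{Mean behavior analysis}

In steady state the disagreement is small, and its mean is exactly zero.

\begin{lemma}\label{lem:ss}
There is a square-integrable pair $(Y,\Phi)$, with $Y$ as in Lemma~\ref{lem:lms} and $\Phi\in\Omega_e$, such that $W\triangleq S^\top\Phi/j$, $\Xi\triangleq\Phi-SW$ and $U\triangleq\proj_\Omega(Y)$ satisfy
\begin{gather}
\E\,\Xi=0,\qquad\E W\in\Omega,\qquad\E\|\Xi\|^2\le C\mu^2N,\label{eq:ss1}\\
\E\|W-U\|^2\le\cE\le\E\|Y-U\|^2-\E\|Y-W\|^2\le\Var(Y).\label{eq:ss2}
\end{gather}
\end{lemma}

\begin{proof}
Take horizons $n$ that attain the upper limit in~\eqref{eq:err}, and let $\tau$ be an independent uniform index in $\{1,\ldots,n\}$. Apply~\eqref{eq:energy} with $v(i)=u(i)$. It shows that $(y(\tau),\phi(\tau))$ has bounded second moments and that $\|\E r(\tau)\|^2=O(1/n)$. Let $(Y,\Phi)$ be a limit in law along a subsequence. First moments converge, so $\E\,\Xi=0$. Thus $S\,\E W=\E\Phi\in\Omega_e$, which means that $\E W\in\Omega$.

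By Lemma~\ref{lem:lms}, $\E\|y(\tau)-u(\tau)\|^2\to\E\|Y-U\|^2$. Fatou's lemma and~\eqref{eq:energy} give the first two inequalities in~\eqref{eq:ss2}. The third follows from
\[
\E\|Y-U\|^2\le\E\|Y-\E W\|^2=\Var(Y)+\|\E(Y-W)\|^2 .
\]

To bound $\Xi$, let $h_e$ be the support function of $\Omega_e$ and consider the duality gap
\[
F(y,\nu)\triangleq\tfrac12\|y-\tfrac1jS^\top\nu\|^2-\tfrac12\|y\|^2+\tfrac1jh_e(\nu)+\tfrac12\dist^2(y,\Omega).
\]
The inequality $h_e(\nu)\ge\ip{\nu}{S\proj_\Omega(y)}$ gives $F\ge\frac12\|y-\frac1jS^\top\nu-\proj_\Omega(y)\|^2\ge0$. By normality and~\eqref{eq:nu},
\[
h_e(\nu(i))-h_e(\nu(i-1))\le\ip{\nu(i)-\nu(i-1)}{\phi(i)}=j\ip{\psi(i)-w(i)}{w(i)}-\|r(i)\|^2 .
\]
Since $y(i)-\frac1jS^\top\nu$ equals $\psi(i)$ at $\nu=\nu(i-1)$ and $w(i)$ at $\nu=\nu(i)$, we get
\[
F(y(i),\nu(i))\le F(y(i),\nu(i-1))-\tfrac1j\|r(i)\|^2 .
\]
The gradient of $F$ in $y$ is $1$-Lipschitz, and it equals $w(i-1)-u(i-1)$ at $(y(i-1),\nu(i-1))$. Writing $g_i=g_i(y(i-1))$ and summing over $i$,
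\begin{equation}\label{eq:descent}
\frac1j\sum_{i=1}^n\|r(i)\|^2\le\frac12\dist^2(y(0),\Omega)+\sum_{i=1}^n\Big(\mu\ip{w(i-1)-u(i-1)}{g_i}+\frac{\mu^2}2\|g_i\|^2\Big).
\end{equation}
Given the past, $g_i$ has mean $\cR(w^o-y(i-1))$. Take expectations, divide by $n$, and use the Cauchy--Schwarz inequality and Fatou's lemma. This gives $\E\|\Xi\|^2\le C\mu\sqrt{\cE\Var(Y)}+C\mu^2N$, which is at most $C\mu^2N$ by~\eqref{eq:ss2}.
\end{proof}

\subsection{Rounding a random point with feasible mean}

We shall reveal most of the randomness of $Y$ while keeping the conditional mean of $W$ very close to $\Omega$. In this subsection, $G$ is a standard Gaussian vector conditioned to lie in a fixed closed ball centered at the origin. Call a probability measure $\pi$ on the underlying space \emph{admissible} if its density is a finite product of affine functions of $G$ that are positive on this ball.

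The next lemma says that preserving a mean costs at most one unit of variance. It is a finite version of the localization principle of~\cite{ls,fg}, and is proved in Appendix~\ref{app:loc}.

\begin{lemma}\label{lem:loc}
Let $\pi$ be admissible, let $f_1,\ldots,f_L$ be integrable random variables with $\E_\pi f_l\ge0$, and let $\kappa>0$. Call $l$ tight for a measure if $f_l$ has mean zero under it, and let $\mathsf t(\cdot)$ count the tight indices. Then $\pi$ is a finite mixture $\sum_s\alpha_s\pi_s$ of admissible measures such that $\E_{\pi_s}f_l\ge0$ for all $s,l$, and
\[
\sum_s\alpha_s\Var_{\pi_s}(G)\le\sum_s\alpha_s\,\mathsf t(\pi_s)+\kappa .
\]
An index that is tight for $\pi$ is tight for every $\pi_s$.
\end{lemma}

For a matrix $D$, define
\begin{equation}
\Delta(D)\triangleq\max_{\cA}\ \log\frac1{\det(D_\cA D_\cA^\top)},
\end{equation}
where $\cA$ ranges over the linearly independent sets of rows, and the empty set contributes $0$. If $D$ has integer entries, these determinants are positive integers, so $\Delta(D)=0$.

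\begin{lemma}[Rounding]\label{lem:round}
Let $\Omega=\{w:Dw\le b\}$, where $D$ has $Q\ge1$ rows and $\|D\|\le\beta$ with $\beta\ge1$. Let $W$ be any square-integrable vector, defined jointly with $G$, such that $\E W\in\Omega$. Put $\eta^2=\E\|(DW-b)_+\|^2$. For every integer $J\ge1$ there exist, on an extension of the probability space, a finite $\sigma$-field $\cF$ and an $\cF$-measurable $Z\in\Omega$ such that $\E Z=\E W$ and
\begin{align}
\E\big\|\E[W|\cF]-Z\big\|^2&\le(10\beta)^{2J}\eta^2,\label{eq:r1}\\
\E\Var(G|\cF)&\le\frac{3Q+4Q\log(1+\beta^2)+4\Delta(D)}J.\label{eq:r2}
\end{align}
\end{lemma}

\begin{proof}
Let $d_q^\top$ be the rows of $D$, and let $s_q=b_q-d_q^\top W$ be the slacks. We construct increasing finite $\sigma$-fields $\cF_0,\ldots,\cF_J$ and a martingale $Z_t\in\Omega$. The conditional law on every atom will be admissible. Write
\[
m_t=\E[W|\cF_t],\qquad e_t=m_t-Z_t,\qquad\cA_t=\{q:d_q^\top Z_t=b_q\}.
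\]
We start with $\cF_0$ trivial and $Z_0=\E W$. The active sets $\cA_t$ will increase with $t$. Let $t_q$ be the stage at which row $q$ becomes active, and let $a_q$ be the value of $\E[\,|s_q|\,|\cF_t]$ at $t=t_q$. We shall maintain
\begin{equation}\label{eq:inv}
\E\big[\,|s_q|\,\big|\cF_t\big]\le2^{t-t_q}a_q,\qquad q\in\cA_t .
\end{equation}

\emph{Step 1: Construction.} Define
\[
H_t\triangleq\sum_{q\in\cA_t}2^{t-t_q}d_qd_q^\top,\qquad
V_t\triangleq Z_t+(I-\Pi_t)(W-m_t),
\]
where $\Pi_t$ is the orthogonal projector onto the range of $H_t$. On each atom of $\cF_t$, apply Lemma~\ref{lem:loc} with $\kappa=Q/J$ to the following variables:
\begin{itemize}
\item[(a)] $b_q-d_q^\top V_t$, for $q\notin\cA_t$;
\item[(b)] $2^{t+1-t_q}a_q-|s_q|$, for $q\in\cA_t$ with $a_q>0$;
\item[(c)] $v^\top(W-m_t)$, for each vector $v$ of an orthonormal eigenbasis of $H_t$ whose eigenvalue lies in $(0,1]$.
\end{itemize}
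The conditional means are positive in (a) and (b), and zero in (c), so the lemma applies. Realize the mixture by drawing a label $s$ with conditional probability $\alpha_s\,d\pi_s/d\pi$. Add the label to $\cF_t$ to obtain $\cF_{t+1}$, and set $Z_{t+1}=\E[V_t|\cF_{t+1}]$.

Then $\E[Z_{t+1}|\cF_t]=Z_t$. Active rows stay active, because $d_q^\top(I-\Pi_t)=0$ for $q\in\cA_t$. The other rows are satisfied by (a), so $Z_{t+1}\in\Omega$. Inequality~\eqref{eq:inv} persists by (b) if $a_q>0$. If $a_q=0$, it persists because $s_q$ vanishes almost surely on the atom. For newly active rows it is an equality.

\emph{Step 2: Growth of the rounding error.} Let $\zeta=m_{t+1}-m_t$, so that $e_{t+1}-e_t=\Pi_t\zeta$. The variables in (c) keep mean zero. Hence $\zeta$ is orthogonal to the eigenvectors of $H_t$ with eigenvalues in $(0,1]$. Applying~\eqref{eq:inv} at stages $t$ and $t+1$ gives $|d_q^\top\zeta|\le3\cdot2^{t-t_q}a_q$ for $q\in\cA_t$. Therefore
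\[
\|e_{t+1}-e_t\|^2\le\zeta^\top H_t\zeta\le9\sum_{q\in\cA_t}8^{t-t_q}a_q^2 .
\]
If $t_q=l$, then $\E[s_q|\cF_l]=-d_q^\top e_l$, and so $a_q=-d_q^\top e_l+2\,\E[(s_q)_-|\cF_l]$. With $\varepsilon_l=\E\|e_l\|^2$, Jensen's inequality gives
\[
\E\sum_{q:\,t_q=l}a_q^2\le2\beta^2\varepsilon_l+8\eta^2 .
\]
Since $e_t$ is a martingale with $e_0=0$,
\[
\varepsilon_{t+1}\le\varepsilon_t+9\sum_{l=0}^t8^{t-l}\big(2\beta^2\varepsilon_l+8\eta^2\big).
\]
Induction now gives $\varepsilon_t\le(100\beta^2)^t\eta^2$, because $1+90\beta^2/(1-0.08)\le100\beta^2$. This proves~\eqref{eq:r1} with $\cF=\cF_J$ and $Z=Z_J$.

\emph{Step 3: Number of tight variables.} We count the variables that are tight at the end of a stage, and sum over the $J$ stages.

A tight variable of type (a) makes its row active. There are at most $Q$ of these in total.

For type (b), condition on an atom of $\cF_l$ on which $t_q=l$ and $a_q>0$. Tightness at the end of stage $t$ means $\E[\,|s_q|\,|\cF_{t+1}]=2^{t+1-l}a_q$. By Markov's inequality this has probability at most $2^{-(t+1-l)}$. Summing over $t\ge l$ and over $q$, the expected total is at most $Q$.

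For type (c), let $n_t$ be the number of eigenvalues of $H_t$ in $(0,1]$. For $H\succeq0$, let $\det^+H$ be the product of its nonzero eigenvalues, and put
\[
\Psi(H)\triangleq\sum_{\lambda>0}\log(1+1/\lambda)=\log\det(I+H)-\log{\det}^+H\ \ge0,
\]
where $\lambda$ runs over the eigenvalues of $H$. Starting from $H_{-1}=0$, we obtain $H_t$ by doubling $H_{t-1}$ and then adding $d_qd_q^\top$ for each newly active row.

Doubling lowers $\Psi$ by $\sum_{\lambda>0}\log\frac{2\lambda+2}{2\lambda+1}$, which is at least $n_{t-1}/4$. Adding $dd^\top$ with $d$ in the current range does not increase $\Psi$. If $d$ lies at distance $\gamma>0$ from that range, then $\det^+H$ is multiplied by $\gamma^2$, and $\det(I+H)$ by at most $1+\beta^2$. The distances $\gamma$ do not depend on the weights. They are the Gram--Schmidt lengths of one independent set of rows, so the product of their squares is at least $e^{-\Delta(D)}$. Since $\Psi(H_J)\ge0$, we have on every outcome
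\[
\sum_{t<J}n_t\le4Q\log(1+\beta^2)+4\Delta(D).
\]

Adding the three counts and $J\kappa=Q$, Lemma~\ref{lem:loc} bounds $\sum_{t=1}^J\E\Var(G|\cF_t)$ by the numerator in~\eqref{eq:r2}. The last term of this sum is the smallest, and~\eqref{eq:r2} follows.
\end{proof}

\subsection{Mean-square-error behavior analysis}

We can now prove the main result. Equalities are allowed, written as pairs of inequalities.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:data} hold. Let $\Omega_p=\{v:D_pv\le b_p\}$ with $\|D_p\|\le B$, and suppose that $D\triangleq\col\{D_pS_p\}$ has at most $BN$ rows. Then, for all real $b_p$ with $\Omega\ne\emptyset$, all $w^o\in\R^M$ and all $\mu\le\mu_0$, strategy~\eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
\boxed{\ \frac{\cE}N\le\frac{C\mu}{\log(1/\mu)}\Big(1+\frac{\Delta(D)}N\Big)\ }
\end{equation}
where $C$ and $\mu_0$ depend only on $B$. In particular, $\cE/N\le C\mu/\log(1/\mu)$ if the matrices $D_p$ have integer entries.
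\end{theorem}

\begin{proof}
Take $(Y,\Phi)$ from Lemma~\ref{lem:ss}, and extend the space so that it carries the vector $G$ of~\eqref{eq:clt}. Whenever $G$ falls outside a large ball, replace it by an independent Gaussian vector conditioned on that ball. For a large enough ball, \eqref{eq:clt} still holds with a larger $C$.

We have $\E W\in\Omega$ and $\|D\|\le B\sqrt j\le\beta\triangleq B^2$. Since $D_p\Phi_p\le b_p$ and $S_pW=\Phi_p-\Xi_p$, we also have $\eta^2\le B^2\E\|\Xi\|^2\le C\mu^2N$. Apply Lemma~\ref{lem:round} with
\[
J=\Big\lfloor\frac{\log(1/\mu)}{4\log(10\beta)}\Big\rfloor\ge c\log(1/\mu),
\]
and let $e=\E[W|\cF]-Z$. Then $\E e=0$ and $\E\|e\|^2\le C\mu^{3/2}N$. By~\eqref{eq:clt} and~\eqref{eq:r2},
\[
\E\Var(Y|\cF)\le C\mu\,\frac{N+\Delta(D)}{\log(1/\mu)}+C\mu^{3/2}N .
\]
Because $Z$ is feasible and $\cF$-measurable,
\[
\E\|Y-U\|^2\le\E\|Y-Z\|^2=\E\Var(Y|\cF)+\E\big\|\E[Y-W|\cF]+e\big\|^2 .
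\]
Subtract $\E\|Y-W\|^2$, and use Jensen's inequality and~\eqref{eq:ss2}:
\begin{equation}\label{eq:key}
\cE\le\E\Var(Y|\cF)+\E\|e\|^2+2\,\E\ip{Y-W}{e}.
\end{equation}
The map $I-\proj_\Omega$ is $1$-Lipschitz, so $\Var(Y-U)\le\Var(Y)$. With~\eqref{eq:ss2}, this gives $\Var(Y-W)\le4\Var(Y)\le C\mu N$. Since $\E e=0$, the last term of~\eqref{eq:key} is at most $C\mu^{5/4}N$. This proves~\eqref{eq:main}.
\end{proof}

Typical real coefficients behave like integers.

\begin{corollary}
In Theorem~\ref{th:main}, let the entries of $D$ in a prescribed set of positions be independent with densities bounded by $B$, and let the others be zero. Suppose that $\|D_p\|\le B$ almost surely. With probability at least $1-e^{-N}$, the bound $\cE/N\le C\mu/\log(1/\mu)$ holds simultaneously for all $w^o$, all $\mu\le\mu_0$ and all $b_p$ with $\Omega\neq\emptyset$.
\end{corollary}

\begin{proof}
Each random entry $a$ satisfies $\sup_t\E|a+t|^{-1/2}\le1+4B$. A minor of order $s$ that is not identically zero has the form $af_1+f_0$, where $f_0,f_1$ do not involve $a$ and $\pm f_1$ is such a minor of order $s-1$. By induction, $\E|\text{minor}|^{-1/2}\le(1+4B)^s$. There are at most $4^{BN}$ minors. By Markov's inequality, with probability at least $1-e^{-N}$, all the nonzero ones have modulus at least $e^{-CN}$. The Cauchy--Binet formula then gives $\Delta(D)\le CN$.
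\end{proof}

\section{Performance Analysis Relative to $w^o$}

We now fix the network and the closed convex sets $\Omega_p$, assume that $w^o\in\Omega$, and let $\mu\to0$.

\subsection{Strategy with memory}

Fix a point $a$ in the relative interior of $\Omega$. Let $F_p$ be the face of $\Omega_p$ whose relative interior contains $S_pa$, and let $F_e=F_1\times\cdots\times F_P$. A convex subset of $\Omega_p$ whose relative interior meets $F_p$ is contained in $F_p$~\cite[Th.~18.1]{rock}. Hence $\Omega=\{v:Sv\in F_e\}$. The faces satisfy the classical error bound (cf.~\cite{bbl})
\begin{equation}\label{eq:eb}
\dist(v,\Omega)\le C_\Omega\,(1+\|v-w^o\|)\,\dist(Sv,F_e).
\end{equation}
To check it, project $v$ onto the affine set $\{v':Sv'\in\operatorname{aff}F_e\}$. By linear algebra, the projection $v'$ has $\|v-v'\|$ and $\epsilon\triangleq\dist(Sv',F_e)$ both at most $C_\Omega\dist(Sv,F_e)$. The set $F_e$ contains a relative ball of some radius $\varrho>0$ around $Sa$. By convexity $(\varrho v'+\epsilon a)/(\varrho+\epsilon)$ belongs to $\Omega$, and it lies within $\epsilon\|v-a\|/\varrho$ of $v'$.

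The bound~\eqref{eq:eb} can fail with $\Omega_e$ in place of $F_e$, for instance for two tangent discs. The agents do not know the faces. However, the relation $\E\,\Xi=0$ confines the steady-state projections to them.

\begin{theorem}\label{th:convex}
Let Assumption~\ref{as:data} hold, let the $\Omega_p$ be arbitrary closed convex sets, and let $w^o\in\Omega$. Then strategy~\eqref{eq:alg} satisfies $\cE\le C_\Omega\,\mu^{3/2}$, and
\begin{equation}\label{eq:msd}
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\E\|w(i)-w^o\|^2=\mu\,\E\|\proj_\cK(\Lambda G)\|^2+o(\mu),
\end{equation}
where $G$ is standard Gaussian. This is the centralized value~\eqref{eq:centmsd}.
\end{theorem}

\begin{proof}
By~\eqref{eq:ss1}, $\E\Phi_p=S_p\E W\in F_p$. The mean of a random vector lies in the relative interior of the convex hull of its support. Hence $\Phi_p\in F_p$ almost surely.

For $0<t\le1$, let $v=U+t(W-U)$. Then $Sv$ lies within $t\|\Xi\|$ of the point $(1-t)SU+t\Phi\in F_e$. Since $Y-U$ is normal to $\Omega$ at $U$,
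\[
t\ip{Y-U}{W-U}\le\|Y-U\|\dist(v,\Omega).
\]
Apply~\eqref{eq:eb}, divide by $t$ and let $t\to0$. Both $\|Y-U\|$ and $\|U-w^o\|$ are at most $\|Y-w^o\|$. Lemmas~\ref{lem:lms} and~\ref{lem:ss} therefore give
\[
\cE\le2\,\E\ip{Y-U}{W-U}\le C_\Omega\,\E\big[\|Y-w^o\|\,(1+\|Y-w^o\|)\,\|\Xi\|\big]\le C_\Omega\,\mu^{3/2}.
\]
Relation~\eqref{eq:msd} follows from~\eqref{eq:centmsd} and the triangle inequality.
\end{proof}

\subsection{Strategies without memory}

Consider recursions of the form
\begin{equation}\label{eq:T}
w(i)=T\big(w(i-1)+\mu\,g_i(w(i-1))\big),
\end{equation}
with deterministic $w(0)$. The measurable map $T$ does not depend on $\mu$ and satisfies, for some $\rho<1$,
\begin{subequations}\label{eq:fejer}
\begin{align}
\|T(v)-u\|&\le\|v-u\|&&\text{for all $v$ and all $u\in\Omega$},\label{eq:fa}\\
\dist(T(v),\Omega)&\le\rho\dist(v,\Omega)&&\text{whenever }\|v-w^o\|\le1 .\label{eq:fb}
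\end{align}
\end{subequations}
Centralized projected LMS, with $T=\proj_\Omega$, always qualifies. For the diffusion strategy~\eqref{eq:primal} and $u\in\Omega$,
\[
\|T(v)-u\|^2\le\tfrac1j\|\proj_{\Omega_e}(Sv)-Su\|^2\le\|v-u\|^2-\tfrac1j\dist^2(Sv,\Omega_e).
\]
So~\eqref{eq:primal} qualifies in two standard regular cases. The first is that of polyhedral sets, by Hoffman's bound. The second is when $Sv$ lies in the relative interior of $\Omega_e$ for some $v$, since then $F_e=\Omega_e$ in~\eqref{eq:eb}.

\begin{theorem}\label{th:primal}
Let Assumption~\ref{as:data} hold and let $w^o\in\Omega$. Let $\cP$ be the orthogonal projector onto the span of $\Omega-w^o$, and let $\cG=\diag\{\sigma_k^2R_k\}$. Every recursion~\eqref{eq:T} that satisfies~\eqref{eq:fejer} obeys
\begin{equation}\label{eq:nogain}
\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\E\,(w(i)-w^o)^\top\cR\,(w(i)-w^o)\ge\frac\mu2\tr(\cP\cG)-o(\mu).
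\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:primal}. The right-hand side is the first-order excess mean-square error of constrained LMS on the affine hull of $\Omega$. If $\Omega$ has nonempty interior, it is the non-cooperative value. For $T=\proj_\Omega$, this is what the reflected diffusion limits of~\cite{kushner} lead one to expect. A related weakness of projected stochastic gradients, their failure to identify active constraints, is shown in~\cite{duchi}.

\section{Examples}

In this section the agents are scalar, with standard Gaussian regressors and noises, and $w^o=0$.

\subsection{Ordered tasks}

Let $\Omega=\{w_1\le\cdots\le w_N\}$. This cone has nonempty interior and statistical dimension $\sum_{l=1}^N1/l$~\cite{almt}. For fixed $N$ and $\mu\to0$, the total squared error of~\eqref{eq:alg} is $\frac\mu2\sum_{l=1}^N1/l+o(\mu)$. That of~\eqref{eq:primal}, and that of centralized projected LMS, is at least $\frac\mu2N-o(\mu)$.

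\subsection{One distant inequality}\label{sec:far}

Consider the cone defined by $w_k\ge0$ and $w_{k+1}\le2w_k$ on a line. It contains the cube $[1,2]^N$. Taking $v_k=2$ if $Y_k>0$ and $v_k=1$ otherwise, we have $\|U\|\ge\ip Yv/(2\sqrt N)$. By Lemma~\ref{lem:lms}, $\E\|U\|^2\ge c\mu N$.

Now strengthen $w_1\ge0$ to $w_1=0$. The cone collapses to $\{0\}$, and the centralized error becomes zero. Thus the centralized estimate is not determined by nearby constraints, even on average over the agents. Theorem~\ref{th:main} nevertheless covers both systems, with the same step-size for all $N$.

The example also shows that the transient cannot be uniform in $N$. Start the filters~\eqref{eq:lms} from their limiting law, and average over $n\le c'N$ iterations, with $c'$ small. In the first system, \eqref{eq:energy} bounds the average of $\E\|y-w\|^2$ by $\E\|Y\|^2-c\mu N$. The first $n$ agents contribute at most $C\mu n$ to $\E\|Y\|^2$. By the Cauchy--Schwarz inequality, the estimates of the agents $k>n$ then have average energy of order at least $\mu N$. Up to time $n$ these agents behave identically in the second system, where all of this energy is error.

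\subsection{Sharpness of Theorem~\ref{th:main}}

Take $N=\lceil2\log_2(1/\mu)\rceil$ agents with $w_1=0$ and $w_{k+1}=2w_k$, so that $j=2$ and $\Omega=\{0\}$. The unit vector $v$ proportional to $(1,2,\ldots,2^{N-1})$ satisfies $\dist(Sv,\Omega_e)\le2\mu^2$. Here $\Omega_e$ is a subspace, so $\nu(i)\perp\Omega_e$ and $\|\nu(i)-\nu(i-1)\|\le\sqrt2\|\psi(i)\|$. By~\eqref{eq:nu}, the quantity $\ip v{y(i)-w(i)}=\frac12\ip{Sv}{\nu(i)}$ changes by at most $2\mu^2\|\psi(i)\|$ per iteration.

By~\eqref{eq:energy}, the long-run average of $\E\|\psi(i)\|^2$ is at most $C\mu N$. Over a lag of $\lceil1/\mu\rceil$, the increments of $\ip v{y-w}$ therefore have long-run mean square at most $C\mu^3N$. Those of $\ip vy$ have limiting mean square
\[
2\big(1-(1-\mu)^{\lceil1/\mu\rceil}\big)\Var(\ip vY)\ge c\mu .
\]
Hence $\ip vw$ must fluctuate, and
\[
\cE\ge c\mu\ge\frac{c'\mu N}{\log(1/\mu)} .
\]
Disjoint copies give arbitrarily large networks with the same error per agent. The logarithm in~\eqref{eq:main} is thus sharp for strategy~\eqref{eq:alg}.

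The same argument gives $\cE\ge c\mu$ for two agents with $w_1=0$ and $w_1=\mu^2w_2$. In that case $\Delta(D)=4\log(1/\mu)$, so the term $\Delta(D)$ cannot be removed either.

\section{Conclusion and Perspectives}

For feasible tasks under regular inequality constraints, projecting and averaging LMS iterates brings no first-order gain in excess error beyond that of the affine hull. Remembering the projection residuals recovers the centralized first-order MSD for every fixed system of closed convex constraints. For bounded integer inequalities on networks of bounded degree, the steady-state gap per agent is $o(\mu)$ uniformly in the size and conditioning of the system. We do not know whether another strategy can improve on the logarithmic rate, or which curved constraints admit a uniform bound. Agents with singular covariances $R_k$ also remain to be treated.

\appendices

\section{Proof of Lemma~\ref{lem:lms}}\label{app:lms}

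Take $w^o=0$. The agents are independent, so it suffices to treat one of them, and we drop its index. Here $g(v)=x(z-x^\top v)$ has mean $-Rv$ and $L^8$ norm at most $C(1+\|v\|)$. For $m=1,\ldots,4$, Taylor's formula gives
\[
\|v+\mu g\|^{2m}\le\|v\|^{2m}+2m\mu\|v\|^{2m-2}\ip vg+C\big(\mu^2\|v\|^{2m-2}\|g\|^2+\mu^{2m}\|g\|^{2m}\big).
\]
Taking expectations and using Young's inequality,
\begin{equation}\label{eq:mom}
\E\|v+\mu g(v)\|^{2m}\le(1-c\mu)\|v\|^{2m}+C\mu^{m+1}.
\end{equation}
Two copies of the filter driven by the same data contract in mean square by a factor $1-c\mu$ per step. Hence $y(i)$ converges in $\mathsf W_2$ to a stationary law with mean zero, and~\eqref{eq:mom} gives the moment bounds.

Compare the stationary filter with $\xi(i)=\mu\sum_{t\ge0}(I-\mu R)^tx(i-t)z(i-t)$. Their difference obeys
\[
\delta(i)=(I-\mu R)\delta(i-1)+\mu\big(R-x(i)x^\top(i)\big)y(i-1).
\]
The last term is a martingale difference of mean square at most $C\mu^3$, so $\E\|\delta\|^2\le C\mu^2$.

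Let $h=\lceil\mu^{-1/2}\rceil$. Replacing the exponent $t$ in $\xi$ by $h\lfloor t/h\rfloor$ costs at most $C\mu(\mu h)^2\le C\mu^2$ in mean square. We now use the following result~\cite{bonis}: the normalized sum of $h$ i.i.d.\ centered isotropic vectors is within $C/\sqrt h$ of the standard Gaussian law in $\mathsf W_2$, where $C$ depends only on the dimension and a bound on the fourth moment. Each block sum of $h$ terms $xz$ can thus be coupled, independently of the others, with an $\mathcal N(0,h\sigma^2R)$ vector at mean-square cost $C$. The total cost is at most $C\mu^2/(\mu h)\le C\mu^{3/2}$.

Along an eigenvector of $R$ with eigenvalue $\lambda$, the resulting Gaussian vector has variance
\[
\frac{\mu^2h\sigma^2\lambda}{1-(1-\mu\lambda)^{2h}}=\frac{\mu\sigma^2}2\big(1+O(\mu h)\big).
\]
Rescaling it to variance $\mu\sigma^2/2$ costs at most $C\mu^2$. This proves~\eqref{eq:clt}.

\section{Proof of Lemma~\ref{lem:loc}}\label{app:loc}

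Let $\varrho$ be the radius of the ball. Under an admissible measure $\pi$, the density of $G$ is a standard Gaussian density times a log-concave function. By the Brascamp--Lieb inequality~\cite{bl}, its covariance satisfies $\Sigma\preceq I$.

Call $\pi$ \emph{unfinished} if $\tr\Sigma>\mathsf t(\pi)+\kappa/2$. In that case consider the vectors $\theta$ for which $\theta^\top G$ is uncorrelated with every tight $f_l$. They form a subspace of codimension at most $\mathsf t(\pi)$, on which $\Sigma$ has trace greater than $\kappa/2$. It therefore contains a unit vector $\theta$ with $\|\Sigma\theta\|\ge\kappa/(2M)$. For $|\gamma|\le\gamma_0\triangleq1/(4\varrho)$, the measure
\[
d\pi_\gamma=\big(1+\gamma\,\theta^\top(G-\E_\pi G)\big)\,d\pi
\]
is admissible, and $\E_{\pi_\gamma}G=\E_\pi G+\gamma\Sigma\theta$. Each mean $\E_{\pi_\gamma}f_l$ is affine in $\gamma$, and it vanishes identically if $l$ is tight for $\pi$.

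Let $[\gamma_-,\gamma_+]$ be the largest subinterval of $[-\gamma_0,\gamma_0]$ on which all these means are nonnegative. Then $\gamma_-<0<\gamma_+$, and $\pi$ is a mixture of $\pi_{\gamma_-}$ and $\pi_{\gamma_+}$ in which $\gamma$ has mean zero. Each of the two components has either a new tight index or $|\gamma|=\gamma_0$. The split therefore raises the average of $\mathsf t(\pi)+\|\E_\pi G\|^2$ by at least $\min\{1,(\gamma_0\kappa/(2M))^2\}$.

Split all unfinished components, round after round. The average just considered is at most $L+\varrho^2$, so the total weight of the unfinished components tends to zero. Stop when it falls below $\kappa/(2M)$. Since $\tr\Sigma\le M$ for every component, the variance bound follows.

\section{Proof of Theorem~\ref{th:primal}}\label{app:primal}

Take $w^o=0$. The constants in $O(\cdot)$ may depend on everything except $\mu$. Let $v(i)$ be the argument of $T$ in~\eqref{eq:T}. Omitting the time index, put
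\[
\delta=v-w,\qquad\mathsf d=\dist(v,\Omega),\qquad\Gamma=\|v\|^2-\|w\|^2,\qquad\chi(v)=(\mu+\|v\|^2)^{1/2}.
\]
Condition~\eqref{eq:fa} gives $\|\delta\|\le2\mathsf d$, $0\le\Gamma\le2\|\delta\|\|v\|$, and
\begin{equation}\label{eq:half}
2\ip\delta u\le\Gamma\qquad\text{for all }u\in\Omega .
\end{equation}
Inequality~\eqref{eq:mom} also holds for the whole network, with constants depending on $N$. Since $\|w\|\le\|v\|$, the $L^8$ norm of $v(i)$ is $O(\sqrt\mu)$ for large $i$. By~\eqref{eq:fejer},
\[
\mathsf d(i+1)\le\rho\,\mathsf d(i)+\|v(i)\|^2+\mu\|g_{i+1}(w(i))\|,
\]
so the $L^4$ norm of $\mathsf d(i)$ is $O(\mu)$ for large $i$.

Choose horizons that attain the lower limit in~\eqref{eq:nogain}, and along which the finitely many averaged expectations below converge. Write $\Eb$ for their limits. Suppose that $f$ has gradient $O(\chi)$ and Hessian $O(1)$. By telescoping, $\Eb[f(v)-f(w)]$ equals the average of $f(v(i+1))-f(w(i))$. This is $O(\mu^2)$, because $g_{i+1}(w(i))$ has conditional mean $-\cR w(i)$. The choice $f=\|\cdot\|^2$ gives $\Eb\,\Gamma=O(\mu^2)$.

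Next let $\Omega$ contain a relative ball of radius $\varrho$ around $a$, and take $f(v)=\ip av\chi(v)$. Then
\[
f(v)-f(w)=\ip a\delta\chi(v)+\ip aw\big(\chi(v)-\chi(w)\big),
\]
and the last term is at most $\|a\|\Gamma$ in modulus. Hence $\Eb\ip a\delta\chi(v)=O(\mu^2)$. The moment bounds give $\Eb\,\Gamma\chi(v)=O(\mu^2)$. By~\eqref{eq:half}, $2\varrho\|\cP\delta\|\le\Gamma-2\ip a\delta$. Therefore
\begin{equation}\label{eq:push}
\Eb\,\|\cP\delta\|\chi(v)=O(\mu^2),\qquad\Eb\,\|\cP\delta\|=O(\mu^{3/2}).
\end{equation}

We may assume that $\cK\ne\{0\}$. Let $\omega(s)=\sup\{\dist(\xi,\Omega)/\|\xi\|:\xi\in\cK,\ 0<\|\xi\|\le s\}\le1$. Dini's theorem on the unit sphere of $\cK$ shows that $\omega(s)\to\omega(0)\triangleq0$ as $s\to0$. Let $v'=\proj_\Omega(v)$ and $t=\mu^{-1/8}$, and use~\eqref{eq:half} with $u=\proj_\Omega(tv')$. Since $\|v'\|\le\|v\|$,
\[
\|\cP v\|^2-\|\cP w\|^2\le2\ip\delta{v'}+2\|\cP\delta\|\mathsf d
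\le\frac\Gamma t+2\|\cP\delta\|\,\|v\|\,\omega(t\|v\|)+2\|\cP\delta\|\mathsf d .
\]
Each of the last three terms has average $o(\mu^2)$:
\begin{itemize}
\item The first has average $O(\mu^{17/8})$.
\item On $\{\|v\|\le\mu^{1/4}\}$, the second contributes $O(\mu^2\omega(\mu^{1/8}))$ by~\eqref{eq:push}. Elsewhere it is at most $4\mu^{-3/4}\mathsf d\|v\|^4$, whose average is $O(\mu^{9/4})$.
\item The third has average at most $2(\Eb\|\cP\delta\|)^{1/2}(2\,\Eb\,\mathsf d^3)^{1/2}=O(\mu^{9/4})$.
\end{itemize}
On the other hand, telescoping and the independence of the noise give
\[
\Eb\big[\|\cP v\|^2-\|\cP w\|^2\big]\ge-2\mu\,\Eb\ip{\cP w}{\cR w}+\mu^2\tr(\cP\cG).
\]
Thus $\Eb\ip{\cP w}{\cR w}\ge\frac\mu2\tr(\cP\cG)-o(\mu)$. Finally $\|w-\cP w\|\le\dist(w,\Omega)\le\mathsf d$, so replacing $\cP w$ by $w$ changes the left-hand side by $O(\mu^{3/2})$. This proves~\eqref{eq:nogain}.

\end{document}
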